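# How Small Must the Initialization Be? The Exact Rate of Incremental Learning in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In matrix sensing, gradient descent (GD) started at scale $\alpha$ passes near the best solutions of rank $1,2,\dots$ in turn. Jin, Li, Lyu, Du and Lee bounded the distance of each passage by $O(\alpha^{1/(M\kappa^2)})$, where $1/\kappa$ is the normalized eigengap of the ground truth and $M$ is a constant. When every entry is observed, the exponent has order $1/\kappa$, which suggests that the square could be removed. We prove that it cannot. We determine the exact exponent for every intermediate rank and almost every measurement operator with small restricted isometry constant. At rank $s$ it is within one percent of $2/(\kappa_s(2\kappa_s-1))$, where $1/\kappa_s$ is the $s$-th relative gap. An arbitrarily small generic departure from isometry therefore costs a factor $\kappa_s$ in the exponent. We also give a $2\times2$ instance on which constant accuracy requires $\alpha\le e^{-\Omega(\kappa^2)}$, for every schedule of step sizes below an absolute constant.

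## 1 Introduction

Models trained from small weights often fit simple structure first and add complexity in stages. This *incremental learning* is one explanation for the implicit bias of gradient methods. Theorems about it usually let the initialization scale tend to zero, so their relevance depends on how small that scale has to be.

We study this question for matrix sensing. A positive semidefinite (PSD) matrix $Z^*\in\mathbb R^{d\times d}$ of rank $r$ is observed through a linear map $\mathcal A$ from the symmetric matrices $\mathbb S^d$ to $\mathbb R^m$. GD with step size $\mu$ is applied to

$$f(U)=F(UU^\top),\qquad F(Z)=\tfrac14\|\mathcal A(Z^*-Z)\|_2^2,\qquad U\in\mathbb R^{d\times\hat r},$$

starting from $U_0=\alpha\bar U$. We write $Z_t=Z_{\alpha,t}=U_tU_t^\top$.

Let $\lambda_1>\dots>\lambda_r>\lambda_{r+1}=0$ be the eigenvalues of $Z^*$, and put

$$g_s=\lambda_s-\lambda_{s+1},\qquad \kappa_s=\lambda_s/g_s,\qquad \kappa=\lambda_1/\min_{s\le r}g_s .$$

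Under the restricted isometry property (RIP), Jin et al. (2023, Theorem 4.1) show that $Z_t$ comes within $O(\alpha^{1/(M\kappa^2)})$ of each best low-rank solution. For full observation, meaning $\mathcal A^*\mathcal A=I$, exponents of order $1/\kappa$ are known (Jiang et al., 2022; Min and Vidal, 2025). The second factor of $\kappa$ enters the proof of Jin et al. through a worst-case comparison of two trajectories. It is thus natural to expect it to disappear when $\mathcal A$ is close enough to an isometry.

### 1.1 Our Contributions

We show that the second factor is present for almost every operator, however close to an isometry.

**Definition 1.1 (Passage error).** Let $Z_s^*$ minimize $F$ over PSD matrices of rank at most $s$. The *passage error* at rank $s$ is

$$\operatorname{err}_s(\alpha)=\inf_{t\ge0}\|Z_{\alpha,t}-Z_s^*\|_F .$$

**Theorem 1.1 (Informal version of Theorem 4.1).** *Let the RIP constant and the step size be small, and let $1\le s<\min(\hat r,r)$. There is an explicit number*

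$$\theta_s\approx\frac{2}{\kappa_s(2\kappa_s-1)}$$

*such that $\operatorname{err}_s(\alpha)=O(\alpha^{\theta_s})$. For almost every $\mathcal A$, no larger exponent is valid.*

Under full observation the exponent is at least about $2/(2\kappa_s-1)$. The optimal exponent is therefore discontinuous in the operator, and collecting more Gaussian measurements does not recover the full-observation rate. When the first gap is the smallest, $\kappa_1=\kappa$ and $\theta_1\approx\kappa^{-2}$. So the exponent of Jin et al. has the optimal order, and the best value of $M$ for the intermediate ranks is essentially $1$.

The following heuristic explains the result; measure time in units of $1/\mu$ steps.

- The $s$-th component appears at time $\lambda_s^{-1}\log(1/\alpha)$. The rank-$s$ plateau therefore lasts about $(\kappa_s\lambda_s)^{-1}\log(1/\alpha)$.
- The slowest motion on this plateau is a rotation between the $s$-th and $(s+1)$-th eigenvectors. It relaxes at rate $\lambda_s/\kappa_s$.
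- Under full observation, this rotation relaxes towards a fixed target from time zero.
- Under generic measurements, the target moves while the $s$-th component grows. The relaxation starts again, and the plateau is only long enough to gain a factor $\alpha^{1/\kappa_s^2}$.

**Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 states the results and derives the main theorem from five lemmas. Section 5 analyzes the trajectory, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Related work

**Small initialization in matrix sensing.** Li et al. (2018) and Stöger and Soltanolkotabi (2021) prove recovery of $Z^*$ under RIP. The closest work is Jin et al. (2023), which treats the intermediate solutions and proves their uniqueness. We know of no earlier lower bound showing that the dependence on $\kappa^2$ is necessary.

**Incremental learning under full observation.** Gissin et al. (2020) study decoupled dynamics. Jiang et al. (2022) obtain an exponent proportional to the relative gap for asymmetric factorization. Min and Vidal (2025) ask how small the initialization must be. For fully observed gradient flow, they use the closed-form Riccati solution to give a sufficient condition corresponding to the exponent $\min_s 2/(2\kappa_s-1)$. Proposition 4.2 below is a discrete-time counterpart of their result, included for comparison.

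**Saddle-to-saddle dynamics.** Li et al. (2021) identify the limiting orbit along which gradient flow leaves a saddle. Our curve $\Gamma$ is its discrete analogue, and our question is how it *enters* the next saddle. Related dynamics have been studied for diagonal networks (Pesme and Flammarion, 2023), mirror flows (Berthier and Pillaud-Vivien, 2026) and other parametrizations (Wei et al., 2026).

**Classical tools.** We use the information form of the discrete Riccati recursion, Levinson-type diagonalization (Benzaid and Lutz, 1987), and the limits of Poincaré and Koenigs. A connection that misses the slowest stable direction is called an orbit flip, and Melnikov's method tests whether a perturbation destroys it (Homburg and Sandstede, 2010). Appendix C follows that idea.

## 3 Preliminaries

### 3.1 Notations

After rotating and rescaling, $Z^*$ is diagonal with decreasing entries and $\lambda_1=1$. We assume $r\ge2$, set $\lambda_j=0$ for $j>r$, and write $\tau=1/\kappa$ and $k=\min(\hat r,r)$. Note that $\kappa\ge r$.

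The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\sigma_j$ is the $j$-th singular value. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $Z^*,\mathcal A,\mu,\bar U$, but not on $\alpha$ or $t$. Such estimates are claimed for sufficiently small $\alpha$.

Put

$$\mathcal H=\mathcal A^*\mathcal A,\qquad \mathcal E=\mathcal H-I,\qquad R(Z)=\mathcal H(Z^*-Z),\qquad M(Z)=Z+R(Z).$$

Then $U_{t+1}=(I+\mu R(Z_t))U_t$, so

$$Z_{t+1}=\Phi(Z_t),\qquad \Phi(Z)=(I+\mu R(Z))\,Z\,(I+\mu R(Z)).$$

*Gaussian measurements* are $\mathcal A(Z)_i=m^{-1/2}\langle A_i,Z\rangle$, where the $A_i$ have independent standard normal entries.

### 3.2 Assumptions

**Assumption 3.1.** For some $\delta\le10^{-6}\kappa^{-1}r^{-3}$, every $X\in\mathbb S^d$ of rank at most two satisfies $\big|\|\mathcal AX\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$.

**Assumption 3.2.** The step size satisfies $0<\mu\le10^{-4}\kappa^{-1}r^{-1}$.

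**Assumption 3.3.** The matrix $\hat V^\top\bar U$ has rank $k$, where the columns of $\hat V$ are the top $k$ eigenvectors of $\mathcal H(Z^*)$.

The first two follow from the conditions $\delta\le10^{-12}\kappa^{-4.5}r^{-1}$ and $\mu\le10^{-4}\delta$ of Jin et al. Their initialization condition uses the eigenvectors of $Z^*$ instead. Both versions hold for $\bar U=I$ and for almost every $\bar U$. Gaussian measurements satisfy Assumption 3.1 with high probability once $m\ge Cd\kappa^2r^6$ (Candès and Plan, 2011).

### 3.3 A working region

Let $\nu=\nu(\mathcal A)$ be the maximum of $|\langle uu^\top,\mathcal E(vv^\top)\rangle|$ over unit vectors $u,v$. Polarization gives $\nu\le\delta$, and the spectral theorem gives $\|\mathcal EX\|\le\nu\|X\|_*$.

We prove our lemmas under Assumptions 3.2 and 3.3 for every operator in the open set

$$\Omega=\{\mathcal A:\ \nu(\mathcal A)<10^{-4}\tau r^{-2}\}.$$

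On this set, $\eta:=4r\nu+7\mu\le\tau/(900r)$. We also put

$$\mathcal K=\{Z\succeq0:\ \|Z\|\le2,\ \operatorname{tr}Z\le3r\}.$$

Every $Z\in\mathcal K$ satisfies $\|M(Z)-Z^*\|\le4r\nu$ and $\|R(Z)\|\le2.1$.

## 4 Main results

Let $\hat\lambda_{ij}$ be the $j$-th largest eigenvalue of $M(Z_i^*)$, where $Z_0^*=0$. Let $h_s$ be the smallest positive eigenvalue of the Hessian of $U\mapsto F(UU^\top)$ at a minimizer in $\mathbb R^{d\times s}$. Put

$$a_{ij}=\mu^{-1}\log(1+\mu\hat\lambda_{ij}),\qquad b_s=-\mu^{-1}\log(1-\mu h_s).$$

Define $\ell_0,\dots,\ell_{r-1}$ and the exponent $\theta_s$ by

$$\sum_{i=0}^{j-1}\ell_i\,a_{ij}=1\quad(1\le j\le r),\qquad\theta_s=\frac{2a_{s,s+1}\,b_s}{2a_{s,s+1}+b_s}\,\ell_s. \tag{1}$$

**Theorem 4.1 (Exact exponent).** *Suppose that Assumptions 3.1–3.3 hold and $1\le s<k$.*

*(a) We have $\operatorname{err}_s(\alpha)\lesssim\alpha^{\theta_s}$.*

*(b) For every $\mathcal A$ outside a Lebesgue-null set, which does not depend on $\hat r$ or $\bar U$,*

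$$\sup_{0<\alpha'\le\alpha}\operatorname{err}_s(\alpha')\asymp\alpha^{\theta_s}.$$

*(c) For Gaussian measurements with $Z^*$ and $\mu$ fixed, with probability tending to one as $m\to\infty$, we have $\operatorname{err}_s(\alpha)\asymp\alpha^{\theta_s}$ for all small $\alpha$.*

*(d) The exponent satisfies*

$$\Big|\tfrac12\kappa_s(2\kappa_s-1)\,\theta_s-1\Big|\le70\kappa(r\delta+\mu)\le0.01 .$$

By (b), the scale below which accuracy $\varepsilon$ is guaranteed has exact order $\varepsilon^{1/\theta_s}$. For Gaussian measurements of any sample size, this holds almost surely on the event that Assumption 3.1 is satisfied.

Full observation behaves differently.

**Proposition 4.2 (Full observation).** *In the setting of Theorem 4.1, if $\mathcal H=I$, then*

$$\operatorname{err}_s(\alpha)\lesssim\alpha^{2/((1+\mu)(2\kappa_s-1))}.$$

The next lower bound has no hidden constants and allows variable step sizes. It uses the self-adjoint operator

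$$\mathcal B_s(X)=X_{ss}(e_se_{s+1}^\top+e_{s+1}e_s^\top)+2X_{s,s+1}e_se_s^\top,$$

whose norm is $\sqrt2$.

**Theorem 4.3 (An explicit instance).** *Let $\kappa\ge100$ and $0<\delta\le1/(3\kappa)$. Take $Z^*=\operatorname{diag}(1,1-1/\kappa)$ and $\mathcal H=I+\delta\mathcal B_1/\sqrt2$, which has RIP constant $\delta$. Run GD from $U_0=\alpha I$, where $0<\alpha<1/2$, with arbitrary step sizes $\mu_t\in(0,1/100]$. Then*

$$\operatorname{err}_1(\alpha)\ge\frac{\delta\kappa}{200}\,\alpha^{60/\kappa^2}.$$

For $\delta=1/(3\kappa)$, accuracy $1/1200$ thus requires $\alpha\le2^{-\kappa^2/60}$.

### 4.1 Key lemmas

Call a PSD matrix *$s$-aligned* if it has rank $s$ and the first $s$ coordinates of every unit vector in its range have norm at least $1/2$. The first two lemmas are proved in Appendix B.

**Lemma 4.1 (Landscape).** *For $0\le s\le r$, the minimizer $Z_s^*$ is unique. It is the only $s$-aligned $Z\in\mathcal K$ with $R(Z)Z=0$. It equals the sum of the top $s$ eigencomponents of $M(Z_s^*)$.*

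Write $\gamma_s=(1+\mu\hat\lambda_{s,s+1})^2$ and $\beta_s=1-\mu h_s$, with $\beta_0=0$. Let $\mathbb T_s$ be the tangent space to the rank-$s$ matrices at $Z_s^*$. Let $\mathcal L_s$ be the orthogonal projection onto $\mathbb T_s$ followed by $D\Phi(Z_s^*)$.

**Lemma 4.2 (Linearization).** *For $0\le s<r$, the number $\gamma_s>1$ is a simple eigenvalue of $D\Phi(Z_s^*)$ and exceeds all others in modulus.*

*For $1\le s<r$, we have $|h_s-g_s|\le13r\nu$. The map $\mathcal L_s$ is diagonalizable and has the simple eigenvalue $\beta_s$. Its other eigenvalues lie in $[0,1-\mu(g_s+\tau/2)]$. For $Z\in\mathcal K$ and $E=Z-Z_s^*$,*

$$\Phi(Z)-Z_s^*=\mathcal L_sE+O\big(\|E\|^2+\sigma_{s+1}(Z)\big). \tag{2}$$

The next lemma, proved in Section 5, describes the plateaus.

**Lemma 4.3 (Plateaus).** *For small $\alpha$, all iterates lie in $\mathcal K$ and satisfy*

$$F(Z_{t+1})\le F(Z_t)-\|Z_{t+1}-Z_t\|_F^2. \tag{3}$$

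*There are times $0=T_0<T_1<\dots<T_k$, depending on $\alpha$, such that for $0\le s<k$ and $T_s\le t\le T_{s+1}$,*

$$T_{s+1}-T_s=\mu^{-1}\ell_s\log(1/\alpha)+O(1), \tag{4}$$

$$\|Z_t-Z_s^*\|\lesssim\beta_s^{t-T_s}+\gamma_s^{t-T_{s+1}},\qquad\sigma_{s+1}(Z_t)\asymp\gamma_s^{t-T_{s+1}}. \tag{5}$$

For a lower bound, we must show that the term $\beta_s^{t-T_s}$ is really present. This is the purpose of the last two lemmas, proved in Appendix C.

**Lemma 4.4 (Connecting orbit).** *Let $1\le s<r$. There is a matrix $\Gamma(x)$, real-analytic in $(\mathcal A,x)\in\Omega\times\mathbb R$, with $\Phi(\Gamma(x))=\Gamma(\gamma_{s-1}x)$. For $x>0$ it is PSD of rank $s$. The amplitude*

$$\Psi(\mathcal A,x)=\lim_{t\to\infty}\beta_s^{-t}\big(\Gamma(\gamma_{s-1}^tx)-Z_s^*\big)$$

*exists and is real-analytic on $\Omega\times(0,\infty)$.*

*Suppose also that $s<k$. Say that a sequence $\alpha_n\to0$ has phase $x$ if $Z_{\alpha_n,t_n}\to\Gamma(x)$ for some times $t_n=T_s(\alpha_n)+O(1)$. Then:*

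1. *Every sequence $\alpha_n\to0$ has a subsequence with some phase $x>0$.*
2. *Every $x>0$ is the phase of a sequence with $\log(1/\alpha_n)=cn+O(1)$, where $c>0$.*

**Lemma 4.5 (Nonzero amplitude).** *Let $1\le s<r$ and $\xi(\mathcal A)=[\mathcal H(e_se_s^\top)]_{s,s+1}$.*

*(a) Almost every $\mathcal A$ satisfying Assumption 3.1 has $\Psi(\mathcal A,1)\ne0$.*

*(b) There are $c,C>0$, depending only on $Z^*$ and $\mu$, with the following property. If $\|\mathcal E\|\le c$ and $|\xi(\mathcal A)|>C\|\mathcal E\|^2$, then $\Psi(\mathcal A,x)\ne0$ for all $x>0$.*

### 4.2 Proof of Theorem 4.1

Write $\beta=\beta_s$, $q_t=\gamma_s^{t-T_{s+1}}$ and $E_t=Z_t-Z_s^*$.

**Upper bound.** We have $\beta=e^{-\mu b_s}$ and $\gamma_s=e^{2\mu a_{s,s+1}}$. Balancing the two terms and using (4) gives

$$\min_{T_s\le t\le T_{s+1}}\big(\beta^{t-T_s}+q_t\big)\asymp\alpha^{\theta_s}. \tag{6}$$

Together with (5), this proves (a).

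**Lower bound.** Let $\alpha_n$ have phase $x$, and suppose that $\Psi=\Psi(\mathcal A,x)\ne0$. We claim that

$$\operatorname{err}_s(\alpha_n)\gtrsim\alpha_n^{\theta_s}\quad\text{for all large }n. \tag{7}$$

Let $\chi$ be a nonzero linear functional with $\chi\circ\mathcal L_s=\beta\chi$. Applying (2) along $\Gamma$ gives $\mathcal L_s\Psi=\beta\Psi$. Since $\beta$ is simple, $\chi(\Psi)\ne0$.

On the plateau, (2) and (5) give

$$\chi(E_{t+1})=\beta\chi(E_t)+O\big(\beta^{2(t-t_n)}+q_t\big).$$

Hence, for a large integer $K$ and $t_n+K\le t\le T_{s+1}$,

$$\big|\chi(E_t)-\beta^{t-t_n-K}\chi(E_{t_n+K})\big|\le C\big(\beta^{t-t_n+K}+q_t\big),$$

with $C$ independent of $K$. Moreover,

$$\lim_{K\to\infty}\lim_{n\to\infty}\beta^{-K}\chi(E_{t_n+K})=\chi(\Psi).$$

Fixing $K$ large and then taking $n$ large, we get $|\chi(E_t)|\ge c\beta^{t-t_n}-Cq_t$. Also $\|E_t\|\ge\sigma_{s+1}(Z_t)\gtrsim q_t$. Thus $\|E_t\|\gtrsim\beta^{t-T_s}+q_t$ on this interval, and (6) applies.

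It remains to exclude earlier and later times. For $t\le t_n+K$, (3) gives

$$F(Z_t)\ge F(Z_{t_n+K})\longrightarrow F(\Gamma(\gamma_{s-1}^Kx))>F(Z_s^*).$$

The last inequality holds because $\Gamma(\gamma_{s-1}^Kx)$ is PSD of rank $s$ and differs from the unique minimizer, as $\Psi\neq0$.

For $t\ge T_{s+1}$, note that the loss at the middle of the plateau is $F(Z_s^*)+o(1)$. By (5), $\sigma_{s+1}$ rises by a fixed amount during a bounded number of steps ending at $T_{s+1}$. So (3) gives $F(Z_t)\le F(Z_s^*)-c$ from then on.

In both ranges $\|E_t\|$ is bounded away from zero. This proves (7).

**Part (b).** By Lemma 4.5(a), for almost every $\mathcal A$ we may apply (7) to a sequence of phase $1$ with $\log(1/\alpha_n)=cn+O(1)$. For some $c'>0$ and all small $\alpha$, this sequence meets $[c'\alpha,\alpha]$. Together with (a), this gives (b).

**Part (c).** By the central limit theorem, $\sqrt m\,\xi(\mathcal A)$ converges in law to $N(0,1/2)$, and $m\|\mathcal E\|^2$ is bounded in probability. So Lemma 4.5(b) applies with probability tending to one. In that event every sequence $\alpha_n\to0$ has a subsequence satisfying (7). Hence $\liminf_{\alpha\to0}\alpha^{-\theta_s}\operatorname{err}_s(\alpha)>0$.

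**Part (d).** We have $|a_{ij}-\lambda_j|\le\eta$ and $|b_s-g_s|\le4\eta$. Subtracting consecutive equations in (1) gives

$$\ell_sa_{s,s+1}=\sum_{i<s}\ell_i(a_{is}-a_{i,s+1}).$$

By induction all $\ell_i$ are positive. Write $\pm y$ for a quantity of absolute value at most $y$. Then $\sum_{i<s}\ell_i=1/(\lambda_s\pm\eta)$, and

$$\theta_s=\frac{2(g_s\pm2\eta)(g_s\pm4\eta)}{(\lambda_s\pm\eta)(\lambda_s+\lambda_{s+1}\pm6\eta)}.$$

Since $g_s,\lambda_{s+1}\ge\tau$, this is $(1\pm10\kappa\eta)\cdot2/(\kappa_s(2\kappa_s-1))$. ∎

## 5 Proof of Lemma 4.3

We first express $Z_t$ through a linear system, and then follow each component through three phases.

### 5.1 A linear system behind GD

Define $B(Z)=(I+\mu R(Z))(I+2\mu Z)^{1/2}$ and $D=I+\mu Z^*$. Then

$$\Phi(Z)=B(Z)\,Z(I+2\mu Z)^{-1}B(Z)^\top. \tag{8}$$

For $Z\in\mathcal K$ we have $\|(I+2\mu Z)^{1/2}-I-\mu Z\|\le2\mu^2$. Hence $\|B(Z)-I-\mu M(Z)\|\le7\mu^2$, and so $\|B(Z)-D\|\le\mu\eta$. It follows that

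$$\|\Phi(Z)\|\le\frac{2(1+\mu+\mu\eta)^2}{1+4\mu}\le2. \tag{9}$$

Let $t^\dagger\le\infty$ be the first time at which $Z_t\notin\mathcal K$. Put $B_t=B(Z_t)$ for $0\le t<t^\dagger$, and $B_t=B(0)$ for all other $t\in\mathbb Z$. Set

$$Y_t=B_{t-1}\cdots B_0U_0,\qquad G_t=I+2\mu\sum_{0\le u<t}Y_u^\top Y_u.$$

If $Z=YG^{-1}Y^\top$, then $Z(I+2\mu Z)^{-1}=Y(G+2\mu Y^\top Y)^{-1}Y^\top$. So (8) gives, by induction,

$$Z_t=Y_tG_t^{-1}Y_t^\top\preceq Y_tY_t^\top\qquad(0\le t\le t^\dagger). \tag{10}$$

Lemma A.2 provides matrices $S_t$ with $\|S_t-I\|\le1/50$ and

$$S_{t+1}^{-1}B_tS_t=\operatorname{diag}(\Lambda_{1,t},\dots,\Lambda_{r+1,t}).$$

The first $r$ blocks are scalars, and $\Lambda_{j,t}$ is within $2\mu\eta$ of $(1+\mu\lambda_j)I$. Define

$$p_j(t)=\alpha\prod_{0\le u<t}\Lambda_{j,u}\quad(j\le r),\qquad p_{r+1}(t)=\alpha(1+2\mu\eta)^t,$$

and let $T_j$ be the first time at which $p_j\ge1$. Each $p_j$ increases geometrically, and each ratio $p_{j+1}/p_j$ decreases geometrically. Thus $T_{j+1}-T_j\to\infty$ as $\alpha\to0$.

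### 5.2 The growth phase

**Lemma 5.1.** *For $t\le t^\dagger$ and $j\le k+1$, rows $j,\dots,d$ of $S_t^{-1}Y_t$ are $O(p_j(t))$, and $\sigma_j(Z_t)\lesssim p_j(t)^2$. For $j\le k$,*

$$\sigma_j(Z_t)\asymp\min\{1,p_j(t)^2\}.$$

*Proof.* The upper bounds follow from the diagonalization, (9) and (10).

As $\alpha\to0$, each $B_t$ tends to $B(0)=I+\mu\mathcal H(Z^*)$. By Lemma A.2, the first $k$ rows of $S_0^{-1}$ tend to nonzero multiples of the top eigenvectors of $\mathcal H(Z^*)$. By Assumption 3.3, the first $k$ rows of $S_0^{-1}\bar U$ therefore have a right inverse $Q$ of bounded norm.

Let $v\in\mathbb R^k$ be a unit vector supported on the first $j$ coordinates. The first $k$ coordinates of $S_t^{-1}Y_tQv$ are $v_ip_i(t)$, and the others are $O(p_{k+1}(t))$. Hence

$$\|Y_tQv\|^2\asymp\Sigma_t:=\sum_{i\le j}v_i^2p_i(t)^2\ge p_j(t)^2.$$

Summing geometric series gives $(Qv)^\top G_tQv\lesssim1+\Sigma_t$. Now apply the Courant–Fischer formula to $G_t^{-1/2}Y_t^\top Y_tG_t^{-1/2}$, which has the same nonzero eigenvalues as $Z_t$. ∎

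### 5.3 The transition phase

If $t^\dagger$ is finite, (9) forces $\operatorname{tr}Z_{t^\dagger}>3r$, so $\sigma_{k+1}(Z_{t^\dagger})\ge r/d$. Lemma 5.1 then gives $t^\dagger\ge T_{k+1}-O(1)$. In particular, $t^\dagger-T_k\to\infty$.

Fix $1\le s\le k$. By compactness, every sequence $\alpha_n\to0$ has a subsequence along which $Z_{T_s+t}$ converges for each $t\in\mathbb Z$. We call the limit $(\tilde Z_t)$ a *limit orbit at $T_s$*.

**Lemma 5.2.** *Every limit orbit at $T_s$ is an orbit of $\Phi$ consisting of PSD matrices of rank $s$. It converges to $Z_s^*$ as $t\to\infty$.*

*Proof.* Since $p_{s+1}(T_s+t)\to0$, Lemma 5.1 shows that $\tilde Z_t$ has rank $s$, with $\sigma_s(\tilde Z_t)\ge c>0$ for all $t\ge0$. By (10) and the row estimate, its range is $S\operatorname{span}(e_1,\dots,e_s)$ for some $S$ with $\|S-I\|\le1/50$.

Every accumulation point of the orbit as $t\to\infty$ is therefore $s$-aligned. It also satisfies $R(Z)Z=0$, by the descent inequality of Lemma A.1. Lemma 4.1 identifies it as $Z_s^*$. ∎

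Compactness now gives the following statement.

> **(∗)** For every $\varepsilon>0$ there is $K$ such that, for all small $\alpha$, some $t\in[T_s,T_s+K]$ satisfies $\|Z_t-Z_s^*\|\le\varepsilon$.

We deduce that $t^\dagger=\infty$ for small $\alpha$. If $\hat r\le r$, this is immediate from (9).

Otherwise $k=r$, and we use the argument of Absil et al. (2005). The polynomial $f\geq0$ vanishes on the compact set $\{U:UU^\top=Z^*\}$. By Łojasiewicz's inequality, $\|\nabla f\|_F\ge cf^\vartheta$ on a neighborhood of this set, for some $c>0$ and $\vartheta\in(0,1)$. Shrink the neighborhood so that $UU^\top\in\mathcal K$ on it. There, Lemma A.1 and concavity give

$$\|U_{t+1}-U_t\|_F\lesssim f(U_t)^{1-\vartheta}-f(U_{t+1})^{1-\vartheta}.$$

Summing shows that a trajectory which comes close enough to the set never leaves the neighborhood. By (∗) with $s=r$, this happens before $t^\dagger$. So $t^\dagger=\infty$, and Lemma A.1 gives (3).

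### 5.4 The plateau phase

Fix $1\le s<k$ and write $\beta=\beta_s$ and $p=p_{s+1}$. Choose a norm in which $\mathcal L_s$ has norm $\beta$, and let $\varepsilon_t$ be the norm of $Z_t-Z_s^*$. By (2) and Lemma 5.1,

$$\varepsilon_{t+1}\le\beta\varepsilon_t+C\big(\varepsilon_t^2+p(t)^2\big). \tag{11}$$

Choose $\varepsilon>0$ with $\beta+C\varepsilon\le\beta^{2/3}$. By (∗), $\varepsilon_t\le\varepsilon$ at some time $T_s+O(1)$. This persists while $Cp(t)^2\le(1-\beta^{2/3})\varepsilon$, hence until $T_{s+1}-O(1)$. Iterating (11) gives

$$\varepsilon_t\lesssim\beta^{2(t-T_s)/3}+p(t)^2.$$

After enlarging the constant, this holds on all of $[T_s,T_{s+1}]$. Inserting it into the quadratic term of (11) and iterating again gives

$$\varepsilon_t\lesssim\beta^{t-T_s}+p(t)^2. \tag{12}$$

For $s=0$, (12) follows directly from Lemma 5.1.

By (12), the sum of $\|B_t-B(Z_s^*)\|$ over the plateau is $O(1)$. By Lemma 4.1, $B(Z_s^*)$ is symmetric. Its eigenvalues, in decreasing order, are $(1+2\mu\hat\lambda_{sj})^{1/2}$ for $j\le s$ and $1+\mu\hat\lambda_{sj}$ for $j>s$. Lemma A.2(iii) therefore gives

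$$p_j(t)\asymp p_j(T_s)\,e^{\mu a_{sj}(t-T_s)}\qquad(s<j\le r,\ T_s\le t\le T_{s+1}). \tag{13}$$

For $j=s+1$ this says $p(t)^2\asymp\gamma_s^{t-T_{s+1}}$. With (12) and Lemma 5.1, it proves (5).

Finally, $p_j(0)=\alpha$ and $p_j(T_j)\asymp1$, so (13) yields

$$\mu\sum_{i<j}a_{ij}(T_{i+1}-T_i)=\log(1/\alpha)+O(1)\qquad(j\le k).$$

Comparing with the triangular system (1) proves (4). ∎

## 6 Conclusion

For almost every near-isometric operator, the optimal exponent of incremental learning is $\theta_s$, which is quadratic in the relative gap. Full observation is an exceptional case, and it underestimates the required value of $\log(1/\alpha)$ by a factor of about $\kappa_s$.

The results have two limitations. We have not optimized the bounds on $\delta$ and $\mu$. Also, Theorem 4.1(b) does not exclude special values of $\alpha$ with smaller error, because $\Psi$ could vanish at isolated phases. Theorems 4.1(c) and 4.3 give lower bounds without such exceptions.

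# Appendix

## A Auxiliary results

**Lemma A.1 (Descent).** *If $Z=UU^\top\in\mathcal K$, then*

$$F(Z)-F(\Phi(Z))\ge\tfrac\mu2\|\nabla f(U)\|_F^2\ge\|\Phi(Z)-Z\|_F^2.$$

*Proof.* Put $R=R(Z)$, $N=RU=-\nabla f(U)$ and

$$X=\Phi(Z)-Z=\mu\big(N(U+\mu N)^\top+UN^\top\big).$$

Then $\|X\|_F\le3\mu\|N\|_F$ and $\|X\|_*\le4\sqrt r\mu\|N\|_F$. Hence

$$\|\mathcal AX\|_2^2\le\|X\|_F^2+\nu\|X\|_*^2\le10\mu^2\|N\|_F^2.$$

Also $\langle R,X\rangle\ge(2\mu-3\mu^2)\|N\|_F^2$. Substitute these bounds into $F(Z)-F(Z+X)=\frac12\langle R,X\rangle-\frac14\|\mathcal AX\|_2^2$. ∎

Split the coordinates into the blocks $\{1\},\dots,\{r\},\{r+1,\dots,d\}$, the last possibly empty. Put $d_j=1+\mu\lambda_j$.

**Lemma A.2 (Diagonalization).** *To each sequence $(B_t)_{t\in\mathbb Z}$ with $\|B_t-D\|\le\mu\eta$ one can assign matrices $S_t$ such that*

$$\|S_t-I\|\le\tfrac1{50},\qquad S_{t+1}^{-1}B_tS_t=\operatorname{diag}(\Lambda_{j,t})_j,\qquad\|\Lambda_{j,t}-d_jI\|\le2\mu\eta.$$

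*The assignment has the following properties.*

*(i) It is continuous under pointwise convergence of sequences.*

*(ii) If $B_t\equiv\bar B$ is symmetric, then $S_t$ is constant. For $j\le r$, $\Lambda_{j,t}$ is the $j$-th largest eigenvalue $\bar\Lambda_j$ of $\bar B$.*

*(iii) For any such $\bar B$, any sequence $(B_t)$ as above, any finite interval $J$ and any $j\le r$,*

$$\sum_{t\in J}|\Lambda_{j,t}-\bar\Lambda_j|\lesssim1+\sum_{t\in J}\|B_t-\bar B\|.$$

*Proof.* Write $B_t=D+\mu C_t$, and let $V$ consist of the columns of $I$ in block $j$. We seek the corresponding columns of $S_t$ in the form $V+x_t$, with $V^\top x_t=0$. The equation $B_t(V+x_t)=(V+x_{t+1})\Lambda_{j,t}$ is equivalent to

$$\Lambda_{j,t}=d_jI+\mu V^\top C_t(V+x_t),$$

$$Dx_t-d_jx_{t+1}=\mu\big(x_{t+1}V^\top+VV^\top-I\big)C_t(V+x_t). \tag{14}$$

Invert the left side of (14) by a Neumann series, separately on the rows above and below block $j$. The inverse has norm at most $2/(\mu\tau)$ on both $\ell^\infty(\mathbb Z)$ and $\ell^1(\mathbb Z)$.

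On the ball $\sup_t\|x_t\|\le1$, the right side is bounded by $4\mu\eta$ and is $4\mu\eta$-Lipschitz in both norms. So (14) is a fixed-point equation for a contraction with constant $8\eta/\tau\le1/(100r)$. It has a unique solution in the ball, and this solution satisfies $\|x_t\|\le1/(100r)$. The stated bounds follow.

Pointwise limits of solutions are solutions, so compactness and uniqueness give (i). Shift invariance and uniqueness give (ii).

For (iii), replace $x_t$ on $J$ by the constant solution for $\bar B$. The modified sequence solves (14) up to an error of $\ell^1$ norm $O(1+\sum_J\|B_t-\bar B\|)$. By contraction in $\ell^1$, its distance from $x$ obeys the same bound. Now use the formula for $\Lambda_{j,t}$. ∎

**Lemma A.3 (Poincaré and Koenigs limits).** *Let $\phi_a(z)$ be holomorphic near $(a_0,0)$, with $\phi_a(0)=0$. Suppose that $D\phi_{a_0}(0)$ has a simple nonzero eigenvalue exceeding all others in modulus. Let $\lambda=\lambda_a$ and $w=w_a$ be holomorphic continuations of this eigenvalue and an eigenvector.*

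*(i) If $|\lambda|<1$, then $\lambda^{-n}\phi_a^n(z)$ converges uniformly near $(a_0,0)$.*

*(ii) If $|\lambda|>1$, then $\phi_a^n(\lambda^{-n}xw)$ converges uniformly near $(a_0,0)$ to a function $\Gamma_a(x)=xw+O(x^2)$. Every orbit with $z_t=O(|\lambda|^t)$ as $t\to-\infty$ satisfies $z_t=\Gamma_a(\lambda^tx)$ for some $x$ and all sufficiently negative $t$.*

*Proof.* Write $D\phi_a(0)=\lambda(\Pi+N)$, where $\Pi$ is the eigenprojection. Choose norms, uniformly equivalent for $a$ near $a_0$, in which $\|N\|\le q<1$ and $\|\Pi+N\|=1$. On a ball of radius $\rho$, the map $\phi_a$ is $|\lambda|(1+C\rho)$-Lipschitz. So along orbits whose norms have bounded sum, $n$ steps multiply distances by $O(|\lambda|^n)$.

In (i), small orbits $z_n$ decay geometrically and are therefore $O(|\lambda|^n)$. The vectors $v_n=\lambda^{-n}z_n$ satisfy

$$v_{n+1}=(\Pi+N)v_n+O(|\lambda|^n), \tag{15}$$

so they converge uniformly.

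In (ii), induction gives $\|\phi_a^j(\lambda^{-n}xw)\|\le2|\lambda|^{j-n}\|xw\|$ for $j\le n$ and small $x$. Also

$$\phi_a(\lambda^{-n-1}xw)=\lambda^{-n}xw+O(|x|^2|\lambda|^{-2n}).$$

So consecutive terms of the sequence differ by $O(|x|^2|\lambda|^{-n})$.

For the last claim, $v_t=\lambda^{-t}z_t$ is bounded and satisfies (15). As $t\to-\infty$, $\Pi v_t$ therefore tends to some $xw$, and $(I-\Pi)v_t\to0$. Thus $z_{t-n}=\lambda^{t-n}xw+o(|\lambda|^{-n})$. Apply $\phi_a^n$ and let $n\to\infty$. ∎

## B Proofs for the landscape results

### B.1 Proof of Lemma 4.1

The case $s=0$ is trivial.

**Aligned critical points are unique.** Let $Z\in\mathcal K$ be $s$-aligned with $R(Z)Z=0$. Then $M(Z)Z=Z^2$, so each eigenpair of $Z$ with nonzero eigenvalue is an eigenpair of $M(Z)$.

A unit eigenvector $v$ of $M(Z)$ with eigenvalue $\lambda\le\lambda_{s+1}+\eta$ satisfies $\|(Z^*-\lambda I)v\|\le\eta$. Its first $s$ coordinates thus have norm at most $\eta/(\tau-\eta)<1/2$. By alignment, $Z$ must consist of the top $s$ eigencomponents of $M(Z)$.

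Let $P$ be the projector onto $\ker Z$. We obtain

$$R(Z)\preceq(\lambda_{s+1}+\eta)P,\qquad Z+(\lambda_s-\eta)P=\varphi(Z),$$

where $\varphi(x)=\max(x,\lambda_s-\eta)$.

Let $Z'$ be another such point, with projector $P'$, and put $N=\langle Z,P'\rangle+\langle Z',P\rangle\ge0$. Since $\varphi$ is nondecreasing, expanding in the two eigenbases gives $\langle Z-Z',\varphi(Z)-\varphi(Z')\rangle\ge0$. This says that $\|Z-Z'\|_F^2\ge(\lambda_s-\eta)N$. On the other hand,

$$(1-2r\nu)\|Z-Z'\|_F^2\le\|\mathcal A(Z-Z')\|_2^2=\langle Z,R(Z')\rangle+\langle Z',R(Z)\rangle\le(\lambda_{s+1}+\eta)N.$$

Since $(1-2r\nu)(\lambda_s-\eta)>\lambda_{s+1}+\eta$, we get $Z=Z'$.

**Minimizers are aligned critical points.** For $X$ of rank at most $2r$, we have $\|\mathcal AX\|_2^2=(1\pm2r\nu)\|X\|_F^2$. So a minimizer $Z$ exists, and for $s=r$ it is $Z^*$.

Let $s<r$. Comparison with the truncation of $Z^*$ gives

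$$\|Z-Z^*\|_F^2\le(1+5r\nu)\sum_{i>s}\lambda_i^2.$$

In particular $\|Z-Z^*\|_*\le2r$. First-order optimality gives $R(Z)Z=0$, so $\|Z\|\le\|M(Z)\|\le1+2r\nu$ and $Z\in\mathcal K$.

For any orthogonal projector $Q$ of rank $s$ with $QZ=Z$,

$$\|Z-Z^*\|_F^2\ge\sum_i\lambda_i^2(1-Q_{ii})\ge\sum_{i>s}\lambda_i^2+(\lambda_s^2-\lambda_{s+1}^2)\sum_{i>s}Q_{ii}.$$

Hence $\sum_{i>s}Q_{ii}\le3r^2\nu/\tau<10^{-3}$. If $Z$ had rank below $s$, we could choose $Q$ with $Q_{dd}=1$, a contradiction. So $Z$ has rank $s$, and the same inequality shows that it is $s$-aligned. ∎

### B.2 Proof of Lemma 4.2

Write $Z=Z_s^*$ and $R=R(Z)$. Since $RZ=0$,

$$D\Phi(Z)[X]=(I+\mu R)X(I+\mu R)-\mu\big(\mathcal H(X)Z+Z\mathcal H(X)\big).$$

This map preserves $\mathbb T_s$. On the quotient its eigenvalues are $(1+\mu\hat\lambda_{si})(1+\mu\hat\lambda_{sj})$ for $s<i\le j$. The unique largest of these is $\gamma_s$.

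On $\mathbb T_s$ we have $RXR=0$. The map there is $I-\mu\mathcal J$, where

$$\mathcal J=\mathcal J_0+\mathcal W\mathcal E_s,\qquad\mathcal J_0X=(Z-R)X+X(Z-R),\qquad\mathcal WX=ZX+XZ,$$

and $\mathcal E_s$ is the compression of $\mathcal E$ to $\mathbb T_s$.

The operator $\mathcal W$ is positive definite on $\mathbb T_s$, has norm at most $2.1$, and commutes with $\mathcal J_0$. Also $\|\mathcal E_s\|\le2r\nu$. So $\mathcal J$ is similar to the self-adjoint operator $\mathcal J_0+\mathcal W^{1/2}\mathcal E_s\mathcal W^{1/2}$, which is within $5r\nu$ of $\mathcal J_0$.

Since $|\hat\lambda_{sj}-\lambda_j|\le4r\nu$, the ordered eigenvalues of $\mathcal J$ are within $13r\nu$ of the ordered list of numbers

$$\lambda_i+\lambda_j\quad(i\le j\le s),\qquad\lambda_i-\lambda_j\quad(i\le s<j).$$

One of these is $g_s$, and all the others lie in $[g_s+\tau,2]$.

If $Z=UU^\top$ with $U\in\mathbb R^{d\times s}$, the Hessian at $U$ is

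$$H\mapsto\mathcal H(HU^\top+UH^\top)U-RH.$$

The surjection $H\mapsto HU^\top+UH^\top$ onto $\mathbb T_s$ intertwines it with $\mathcal J$. The Hessian vanishes on the kernel of this surjection, which consists of $U$ times skew-symmetric matrices. So the least eigenvalue of $\mathcal J$ is $h_s$. This proves the spectral claims.

For (2), a matrix $Z_s^*+E\in\mathcal K$ is within $\sigma_{s+1}(Z_s^*+E)$ of a matrix of rank at most $s$. Near $Z_s^*$, such matrices form a smooth manifold. So $E$ is within $O(\|E\|^2+\sigma_{s+1}(Z_s^*+E))$ of $\mathbb T_s$, and Taylor's formula gives (2). Away from $Z_s^*$ the estimate is trivial. ∎

## C The connecting orbit and its amplitude

### C.1 Proof of Lemma 4.4

**Analytic dependence.** For $1\le j<r$, the leading $j\times j$ block of $Z_j^*$ is invertible. So nearby symmetric matrices of rank $j$ are rational functions of their first $j$ rows. In this chart $\Phi$ is analytic, jointly with $\mathcal A$, and by Lemma 4.2 its derivative at $Z_j^*$ has spectral radius below one.

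The implicit function theorem continues this fixed point analytically in $\mathcal A$. The continuation is aligned and lies in $\mathcal K$, since the bounds in Appendix B.1 leave room to spare. It is critical by Lemma A.1, so it equals $Z_j^*$ by Lemma 4.1. Thus $Z_j^*$ and the simple eigenvalues $\beta_j,\gamma_j$ are analytic on $\Omega$. The same holds for $Z_0^*=0$ and $\gamma_0$.

**Definition of $\Gamma$.** Write $\gamma=\gamma_{s-1}$, and let $u$ be the $s$-th unit eigenvector of $M(Z_{s-1}^*)$. The functional $X\mapsto u^\top Xu$ is a left eigenvector of $D\Phi(Z_{s-1}^*)$ for $\gamma$. Normalize the right eigenvector $W$ by $u^\top Wu=1$, and set

$$\Gamma(x)=\lim_{n\to\infty}\Phi^n\big(Z_{s-1}^*+\gamma^{-n}xW\big).$$

By Lemma A.3(ii), this is analytic for small $x$. The identity $\Phi(\Gamma(x))=\Gamma(\gamma x)$ extends it to all $x$.

**Every sequence has a subsequence with a phase.** By (5), a limit orbit at $T_s$ satisfies $\tilde Z_t-Z_{s-1}^*=O(\gamma^t)$ for $t\le0$. Lemma A.3(ii) gives $\tilde Z_t=\Gamma(\gamma^tx)$. Here

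$$x=\lim_{t\to-\infty}\gamma^{-t}u^\top\tilde Z_tu\ge0,$$

and $x\ne0$ because $\tilde Z_t$ has rank $s$.

**Every phase occurs.** Fix small $\alpha_0,\varepsilon>0$. For large $n$, Lemma 5.1 gives $\sigma_s(Z_{\alpha_0,n})>\varepsilon$. For fixed $n$, the matrix $Z_{\alpha,n}$ is continuous in $\alpha$ and vanishes at $\alpha=0$. So some $\alpha_n<\alpha_0$ has $\sigma_s(Z_{\alpha_n,n})=\varepsilon$.

Lemma 5.1 gives $p_s(n)^2\asymp\varepsilon$, so $T_s(\alpha_n)=n+O(1)$. By (4), $\log(1/\alpha_n)=cn+O(1)$.

Each accumulation point of $Z_{\alpha_n,n}$ lies on a limit orbit. It is therefore $\Gamma(x)$ for some $x>0$ with $\sigma_s(\Gamma(x))=\varepsilon$. By (5), that orbit satisfies $\|\Gamma(\gamma^tx)-Z_{s-1}^*\|\le C\varepsilon\gamma^t$ for $t\le0$. Hence $x\le C\varepsilon$, with $C$ independent of $\varepsilon$.

By Rellich's theorem, the eigenvalues of an analytic curve of symmetric matrices can be labeled analytically (Kato, 1966, Chapter II). So $\sigma_s(\Gamma(x))$ is analytic on some interval $[0,x_1]$. It is nonnegative, vanishes at $0$, and is not identically zero. It is thus strictly increasing after shrinking $x_1$.

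Consequently each small $\varepsilon$ determines $x$ uniquely, and the whole sequence $Z_{\alpha_n,n}$ converges. Every small $x>0$ arises in this way. Replacing the times $n$ by $n+j$ gives the phase $\gamma^jx$, so every $x>0$ arises.

**The amplitude.** Apply the preceding step with $\bar U=I$. By Lemma 5.2, for every $\mathcal A\in\Omega$ and $x>0$, the matrices $\Gamma(\gamma^tx)$ are PSD of rank $s$ and tend to $Z_s^*$.

They eventually enter the neighborhood given by Lemma A.3(i), applied in the rank-$s$ chart. So the limit defining $\Psi$ exists, uniformly on a complex neighborhood of each $(\mathcal A,x)$. Hence $\Psi$ is analytic, and we may differentiate under the limit. ∎

### C.2 The first variation

Let $\mathcal S$ be the space of symmetric matrices supported in the leading $r\times r$ block.

**Lemma C.1.** *There is a function $\omega(x)>0$, depending only on $Z^*,\mu,s$, with the following property. Let $\mathcal A_\epsilon$ be an analytic curve in $\Omega$ with $\mathcal H_0X=X$ for all $X\in\mathcal S$. Then $\Psi(\mathcal A_0,x)=0$ and*

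$$\partial_\epsilon\Psi(\mathcal A_\epsilon,x)_{s,s+1}\big|_{\epsilon=0}=\omega(x)\,\partial_\epsilon\xi(\mathcal A_\epsilon)\big|_{\epsilon=0}.$$

*Proof.* At $\epsilon=0$, Lemma 4.1 shows that $Z_{s-1}^*$ and $Z_s^*$ are truncations of $Z^*$. Also $W=e_se_s^\top$. The matrix $e_se_{s+1}^\top+e_{s+1}e_s^\top$ is an eigenvector of $\mathcal J$ with eigenvalue $g_s$, so $\beta:=\beta_s=1-\mu g_s$.

The connecting orbit is $Z_{s-1}^*+z_te_se_s^\top$, where

$$z_{t+1}=\rho_t^2z_t,\qquad\rho_t=1+\mu(\lambda_s-z_t),\qquad0<z_t<\lambda_s.$$

As $t\to\infty$, we have $\lambda_s-z_t=O((1-2\mu\lambda_s)^t)$. Since $1-2\mu\lambda_s<\beta$, the amplitude is zero.

Let dots denote derivatives at $\epsilon=0$. Let $w_t$ and $w^*$ be the $(s,s+1)$ entries of $\Gamma(\gamma^tx)$ and $Z_s^*$. Put $\zeta=[\dot{\mathcal H}(Z^*-Z_s^*)]_{s,s+1}$.

Since $\mathcal H_0$ is self-adjoint and fixes $\mathcal S$, it preserves the $(s,s+1)$ entry of every matrix. Differentiating the iteration therefore gives

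$$\dot w_{t+1}=\rho_t\Big[(1+\mu\lambda_{s+1})\dot w_t+\mu z_t\big(\zeta+\dot\xi(\lambda_s-z_t)-\dot w_t\big)\Big].$$

The same equation at the fixed point gives $\dot w^*=\lambda_s\zeta/g_s$. In terms of $\psi_t=\dot w_t/z_t-\zeta/g_s$, the recursion reads

$$\psi_{t+1}=\Big(1-\frac{\mu g_s}{\rho_t}\Big)\psi_t+\dot\xi\,\frac{\mu(\lambda_s-z_t)}{\rho_t}. \tag{16}$$

Because $\Gamma$ is diagonal at $\epsilon=0$, we have $\dot w_t=\dot\Gamma(\gamma^tx)_{s,s+1}$. The matrix $\dot\Gamma(0)=\dot Z_{s-1}^*$ lies in $\mathbb T_{s-1}$, so its $(s,s+1)$ entry vanishes. As $t\to-\infty$, we thus have $\dot w_t=O(\gamma^t)=O(z_t)$, and $\psi_t$ stays bounded.

The recursion (16) is a contraction, so it has exactly one such solution. That solution is $\psi_t=\dot\xi\psi_t^\circ$, where $\psi_t^\circ$ is a convergent series of positive terms.

Since $\rho_t\ge1$, we have $\psi_{t+1}^\circ\ge\beta\psi_t^\circ$. So $\beta^{-t}\psi_t^\circ$ increases to a positive limit. The limit is finite because $\sum_{t\ge0}\beta^{-t}(\lambda_s-z_t)<\infty$. Finally, $w_t=w^*=0$ at $\epsilon=0$, so

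$$\dot\Psi_{s,s+1}=\lim_t\beta^{-t}(\dot w_t-\dot w^*)=\lim_t\beta^{-t}\Big(z_t\psi_t+(z_t-\lambda_s)\frac{\zeta}{g_s}\Big)=\dot\xi\,\lambda_s\lim_t\beta^{-t}\psi_t^\circ.$$

This is the claim, with $\omega(x)=\lambda_s\lim_t\beta^{-t}\psi_t^\circ$. ∎

### C.3 Proof of Lemma 4.5

**Part (a).** Let $\mathcal A$ satisfy Assumption 3.1. We connect it inside $\Omega$ to an operator to which Lemma C.1 applies, without changing the number of measurements.

Let $\mathcal P$ be the orthogonal projection onto $\mathcal S$, and let $\mathcal G=\mathcal P\mathcal H|_{\mathcal S}$. Then $\|\mathcal G-I\|\le r\nu$. Define

$$\mathcal D=(\mathcal G^{-1/2}-I)\mathcal P-\mathcal G^{-1}\mathcal P\mathcal E(I-\mathcal P).$$

We have $\|\mathcal PX\|_*\le\|X\|_*$ and $\|\mathcal P\mathcal EX\|_F\le\sqrt r\nu\|X\|_*$. Also $|y^{-1/2}-1|\le|y-1|$ on the spectrum of $\mathcal G$. These give

$$\|\mathcal DX\|_F\le4\sqrt r\nu\|X\|_*,\qquad\|\mathcal A\mathcal DX\|_2\le5\sqrt r\nu\|X\|_*.$$

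For $0\le t\le1$, it follows that

$$\nu\big(\mathcal A(I+t\mathcal D)\big)\le12\sqrt r\,\delta<10^{-4}\tau r^{-2}.$$

So $\mathcal A_0=\mathcal A(I+\mathcal D)$ lies in the same connected component of $\Omega$ as $\mathcal A$.

By construction, $\mathcal A_0$ is isometric on $\mathcal S$, and $\mathcal A_0(\mathcal S^\perp)$ is orthogonal to $\mathcal A_0(\mathcal S)$. Thus $\mathcal A_0^*\mathcal A_0$ fixes every element of $\mathcal S$.

Along the curve $\mathcal A_\epsilon=\mathcal A_0(I+\epsilon\mathcal B_s)^{1/2}$, we have $\xi(\mathcal A_\epsilon)=\epsilon$. By Lemma C.1, $\Psi(\cdot,1)$ is not identically zero on this component. Being analytic, it vanishes only on a null subset of the component. Since $\Omega$ has countably many components, (a) follows.

**Part (b).** The amplitude depends on $\mathcal A$ only through $\mathcal H$. We may therefore replace $\mathcal A$ by $\mathcal H^{1/2}$, which is analytic in $\mathcal H$ near $I$. Lemma C.1 and Taylor's formula give

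$$\Psi(\mathcal A,x)_{s,s+1}=\omega(x)\xi(\mathcal A)+O(\|\mathcal E\|^2),$$

uniformly for $x\in[1,2]$, with constants depending only on $Z^*$ and $\mu$. The function $\omega$ is positive, and it is continuous because it is a derivative of an analytic function. This proves the claim for $x\in[1,2]$. It extends to all $x>0$ because $\Psi(\mathcal A,\gamma x)=\beta_s\Psi(\mathcal A,x)$ and $1<\gamma<2$. ∎

## D Proof of Proposition 4.2

Here $\hat\lambda_{ij}=\lambda_j$, so (13) gives $p_j(t)\asymp\alpha d_j^t$ for $j\le k$ and $t\le T_j$. Hence

$$q:=p_{s+1}(T_s)\asymp\alpha^{1-\log d_{s+1}/\log d_s}\le\alpha^{1/((1+\mu)\kappa_s)}.$$

Split $E_t=Z_t-Z_s^*$ after coordinate $s$ into blocks $E_t^{11},E_t^{12},E_t^{22}$. One step multiplies row $j$ of $U_t$ by $d_jI-\mu U_t^\top U_t$, which has norm at most $d_j$. So on the plateau,

$$E_t^{12}=O(p_{s+1}(t)),\qquad E_t^{22}=O(p_{s+1}(t)^2).$$

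The map $\Phi$ preserves block-diagonal matrices, so its off-diagonal Taylor remainder is $O(\|E_t\|\|E_t^{12}\|)$. The formula for $D\Phi$ in Appendix B.2 now gives

$$\|E_{t+1}^{12}\|_F\le(1-\mu g_s+C\|E_t\|)\|E_t^{12}\|_F,$$

$$\|E_{t+1}^{11}\|_F\le(1-2\mu\lambda_s+C\|E_t\|)\|E_t^{11}\|_F+Cp_{s+1}(t)^2.$$

By (5), the sum of $\|E_t\|$ over the plateau is $O(1)$. For $0\le n\le T_{s+1}-T_s$, it follows that

$$\|E_{T_s+n}\|\lesssim e^{-2\mu\lambda_sn}+qe^{-\mu g_sn}+q^2e^{2\mu\lambda_{s+1}n}.$$

Take $n=\lfloor\log(1/q)/(\mu(\lambda_s+\lambda_{s+1}))\rfloor$. This is allowed because $T_{s+1}-T_s\ge\log(1/q)/(\mu\lambda_{s+1})-O(1)$. All three terms are then $O(q^{2\kappa_s/(2\kappa_s-1)})$. ∎

## E Proof of Theorem 4.3

Put $g=1/\kappa$ and $\epsilon=\delta/\sqrt2\le g/4$. Write $Z=\begin{pmatrix}z&w\\w&y\end{pmatrix}$, with eigenvalues $v_1\ge v_2$.

**The best rank-one solution.** For PSD $Z$ of rank at most one, put $\Delta=1-z-y$. Using $w^2=zy$,

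$$4F(Z)-(1-g)^2=\Delta^2+2gy-4\epsilon(\Delta+y)w.$$

If $z+y\le2$, then $|w|\le1$ and $w^2\le2y$. The last term then has absolute value at most $\Delta^2/2+(g+g^2)y$.

If $z+y>2$, then $|w|\le|\Delta|$ and $y\le2|\Delta|$. The last term then has absolute value at most $12\epsilon\Delta^2$.

So the unique minimizer has $\Delta=y=0$, that is, $Z_1^*=e_1e_1^\top$.

**One step.** We show that the region $w\ge0$, $z\le1$, $v_1\le1+g$ is invariant. A superscript $+$ denotes the next iterate.

In this region $\|M(Z)-Z^*\|\le3\epsilon\le g$, so the eigenvalues of $M=M(Z)$ lie in $[1-2g,1+g]$. From

$$U^+=(I-\mu Z)U+\mu MU=\big(I+\mu M(I-\mu Z)^{-1}\big)(I-\mu Z)U$$

we obtain, for $i=1,2$,

$$\sqrt{v_1^+/v_1}\le A:=1+\mu(1+g-v_1),\qquad\sqrt{v_i^+/v_i}\ge1+\mu(1-v_i-2g-3\mu v_1). \tag{17}$$

The first inequality gives $v_1^+\le1+g$. The second shows that $v_i^+\ge e^\mu v_i$ when $v_i\le1/4$, and that $v_i^+\ge1/4$ when $v_i\ge1/4$.

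The diagonal entries $P,Q$ and the off-diagonal entry $S$ of $I+\mu R(Z)$ are

$$P=1+\mu(1-z-2\epsilon w),\qquad Q=1+\mu(1-g-y),\qquad S=\mu\big(\epsilon(1-z)-w\big).$$

We have $z^+=P^2z+2PSw+S^2y$ and $P^2z\le z+3\mu(1-z)$. If $S\le0$, then $|S|\le\mu w$ and $2PSw+S^2y\le0$. If $S>0$, then $2PSw+S^2y\le\mu(1-z)$. In both cases $z^+\le1$.

Next, $w^+=Nw+\mu\epsilon(1-z)(Pz+Qy)$, where

$$N=(P-\mu y)(Q-\mu z)+S^2-\mu^2zy\ge\big(A-\mu(2g+v_2)\big)^2-\mu^2(v_1v_2+g).$$

So $w^+\ge0$, and the region is invariant. Since $1\le A\le1.0101$, the ratio $\phi=w/v_1$ satisfies

$$\phi^+\ge e^{-\mu(5g+3v_2)}\phi+0.9\,\mu\epsilon(1-z). \tag{18}$$

**The whole trajectory.** Fix $t$. If $v_1(t)<1/4$ or $v_2(t)\ge1/4$, then $\|Z_t-Z_1^*\|\ge1/4$, which suffices.

Otherwise, let $T\le t$ be the first time at which $v_1\ge1/4$. Then $v_1(T)\le0.26$, and $v_2<1/4$ up to time $t$. Put $\pi_n=\sum_{u<n}\mu_u$. The growth bound $v_i^+\ge e^\mu v_i$ gives

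$$\pi_T\le2\log\frac1\alpha,\qquad\sum_{u<T}\mu_uv_1(u)\le0.26,\qquad\sum_{u<t}\mu_uv_2(u)\le\frac14.$$

The same growth bound, followed by the quotient of the two inequalities in (17), gives

$$\pi_t-\pi_T\le\log\frac{v_1(T)}{v_2(T)}\le6g\pi_T+6\sum_{u<T}\mu_u^2v_1(u)\le6g\pi_T+0.02. \tag{19}$$

If $g\pi_T\le1/5$, then (19) gives $v_2(t)\ge v_2(T)\ge e^{-1.22}/4>1/20$, which again suffices.

If $g\pi_T>1/5$, iterate (18) and keep only the source terms with $u<T$. For these, $1-z\ge3/4$. Bounding the resulting sum below by an integral and using (19),

$$\phi_t\ge0.9\cdot\tfrac34\,\epsilon\,e^{-3/4}e^{-5g(\pi_t-\pi_T)}\,\frac{1-e^{-5g\pi_T}}{5g}\ge\frac{\epsilon\kappa}{50}\,e^{-30g^2\pi_T}\ge\frac{\epsilon\kappa}{50}\,\alpha^{60/\kappa^2}.$$

Since $v_1(t)\ge1/4$, we conclude that

$$\|Z_t-Z_1^*\|_F\ge\sqrt2\,v_1(t)\,\phi_t\ge\frac{\delta\kappa}{200}\,\alpha^{60/\kappa^2}.\qquad∎$$
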